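# Every Loss-decreasing Training Process Is Approximated by Gradient Flow on a Network with Three Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit regularization is usually described by a law that training obeys on every dataset, such as minimizing a fixed function or fitting low frequencies first. We determine which laws of this kind follow from the architecture and gradient flow alone. For each dataset in a compact family, prescribe a curve of predictors with non-increasing training loss. The curves must depend continuously on the dataset, start from a common function that fits none of the datasets, and end at interpolants. We prove that a fully connected network with three hidden layers, started from one data-independent initialization, follows all these curves to any accuracy, uniformly in the input, the dataset and the time $t\in[0,\infty]$. All weights are trained by plain gradient flow on the square loss. The activation may be ReLU or any non-polynomial $C^1$ function, and each dataset must have at least two samples. Both thresholds are sharp: Sigmoid, Softplus and ReLU networks with two hidden layers obey an additional law, and so does training on one sample. On finite time intervals we obtain an exact characterization, which also holds for the logistic and exponential losses.

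## 1 Introduction

An overparameterized neural network (NN) can fit its training data in many ways. Gradient flow (GF) selects one of them and reaches it along a particular route. The theory of implicit regularization looks for laws that govern this selection on all datasets at once.

The most studied candidate says that the limit of training minimizes a data-independent function among the global minima. Zhang et al. (2023) showed that this law can fail. They follow the trajectories that different datasets produce from a common initial point, and they design the activation of one neuron so that these trajectories reach prescribed limits. They also define implicit regularization as a map that assigns a GF initialization to a learning method. Their viewpoint suggests three questions that go beyond refuting a single law. (i) Which families of trajectories, indexed by the dataset, can one NN with a standard activation produce from one initialization? (ii) How does the answer depend on depth? (iii) Are one-sample losses, on which their constructions rest, representative?

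One constraint is obvious: the training loss cannot increase. We show that from three hidden layers on, there is no other constraint up to uniform approximation. Our contributions are the following.

- **(a)** Every continuous family of loss-decreasing curves with a common start is approximated, for all time, by GF on an NN with three or more hidden layers (Theorem 6.1). On a finite time interval, a family can be approximated if and only if its loss is non-increasing (Theorems 6.2 and 7.1).
- **(b)** We give a Recording Mechanism, which separates the trajectories of all datasets while the predictor barely moves (Lemma 5.1). We then give a Realization Recipe, which steers each trajectory and implements the result in an NN (Section 6).
- **(c)** The depth and sample-size hypotheses are sharp. With two hidden layers and a non-negative, non-decreasing activation, loss cannot be moved freely from one sample to another. With one sample, different labels share a trajectory (Theorem 6.3).
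- **(d)** Training and test error curves can be prescribed independently, and frequencies can be learned in any order. Also, for every $k$, some NN has an open set of initializations at which fewer than $k$ data-independent functions cannot characterize training (Corollary 6.1).

## 2 Related Works

Positive descriptions of implicit regularization rely on special structure or a special regime. Examples are the kernel regime (Jacot et al., 2018), commuting parametrizations (Li et al., 2022), the late phase of homogeneous classifiers (Lyu & Li, 2020), and the frequency principle for commonly initialized NNs (Xu et al., 2020).

Negative results exclude particular forms of law. Razin & Cohen (2020) exclude norms in matrix factorization, and Dauber et al. (2020) exclude broad classes of regularizers in stochastic convex optimization. Vardi & Shamir (2021) and Zhang et al. (2023) exclude data-independent functions for networks with one neuron. Gronich & Vardi (2026) obtain a result of the same kind for Adam under certain learning-rate schedules. Our theorem treats at once every property of the predictor trajectories that is preserved under uniform limits.

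A second line of work shows that gradient methods can emulate learning algorithms. Finn & Levine (2018) use one gradient step on a sufficiently deep ReLU network. Abbe & Sandon (2020) and Abbe et al. (2021) use networks wired as circuits, and Welper (2020) uses a specially designed extension of a given network. We borrow from this literature the idea of copying the data into the weights and then decoding them. These results prescribe the final output, and the course of training is spent on the emulation. We prescribe the predictor at every time. This requirement has obstructions of its own (Section 5.2).

A third line concerns a single dynamical system. A flow with a strict Lyapunov function is a gradient flow in a suitable metric (McLachlan et al., 1999; Bárta et al., 2012), and Shoji et al. (2024) apply this to learning rules. The rank-one matrix in (6) below comes from these works. Their metric is built from the loss, so it depends on the dataset. Our main task is to find one geometry that serves a continuum of datasets whose trajectories all start at the same point.

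We pass from a Riemannian to a Euclidean metric by Nash's theorem, as Li et al. (2022) do for mirror flow and Tao (2017) does for potential wells. Freezing parameters by a large scale factor is familiar from lazy training (Chizat et al., 2019). In form, our result resembles the theorems of Debreu (1974) on excess demand and of Greenbaum et al. (1996) on GMRES. We know of no earlier characterization of the trajectories of NN training.

## 3 Preliminaries

Fix a compact set $\Omega\subset\mathbb R^d$. We write $\|\cdot\|$ for the supremum norm on $C(\Omega)$ and $|\cdot|$ for Euclidean norms.

**Definition 3.1.** A *dataset* is a finite set $S=\{(x_i,y_i)\}_{i=1}^n\subset\Omega\times\mathbb R$ with distinct inputs. The *residual* of $f\in C(\Omega)$ is $r=(f(x_i)-y_i)_{i\le n}$, and its loss is $L_S(f)=\frac12|r|^2$.

Datasets converge if they eventually have the same size and their samples converge after reordering. Throughout, $\mathcal K$ is a compact set of datasets and $N$ is their largest size.

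**Definition 3.2.** An activation $\sigma$ is *admissible* if it is ReLU, or if it is $C^1$ and not a polynomial. An NN with $H$ hidden layers is
$$g(\theta,x)=a^{\mathsf T}h^H+a_0,\qquad h^l=\sigma(W^lh^{l-1}+b^l),\qquad h^0=x,$$
where $\theta$ collects all weights and biases.

A *trajectory* for $S$ is a locally absolutely continuous curve that satisfies, almost everywhere,
$$\dot\theta=-\eta\sum_{i=1}^n r_i\nabla_\theta g(\theta,x_i),\qquad r_i=g(\theta,x_i)-y_i,\qquad \theta(0)=\theta_0. \tag{1}$$
The constant $\eta>0$ is shared by all parameters and datasets. It only fixes the unit of time.

For ReLU, $\nabla_\theta g$ may be any convex combination of vectors obtained by backpropagation with arbitrary values $\sigma'(0)\in[0,1]$. The chain rule $\dot r_i=\nabla_\theta g(\theta,x_i)\cdot\dot\theta$ still holds almost everywhere, because an absolutely continuous function has zero derivative almost everywhere on its zero set. Trajectories exist (Filippov, 1988), and they extend to all $t\ge0$ since $\int|\dot\theta|^2dt\le\eta L_S(g(\theta_0,\cdot))$. For $\sigma\in C^2$ they are unique.

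We use two published theorems.

- **Approximation with derivatives** (Pinkus, 1999, Theorem 4.1). If $\sigma\in C^1$ is not a polynomial, one-hidden-layer NNs approximate any smooth function together with its gradient, uniformly on compact sets.
- **Isometric embedding** (Nash, 1956). Every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space.

We also need polynomial models. Let $\phi(x)\in\mathbb R^p$ list the monomials of degree at most $D$, where $D\ge2N-1$. The vectors $\phi(x)$ at any $2N$ or fewer distinct points are linearly independent. Let $\Phi_S$ have rows $\phi(x_i)^{\mathsf T}$, and put
$$\ell_S(c)=L_S(c\cdot\phi),\qquad\text{so that}\qquad \nabla\ell_S(c)=\Phi_S^{\mathsf T}(\Phi_Sc-y).$$
For $r\in\mathbb R^n$, let $R_Sr\in\mathbb R^p$ be the shortest coefficient vector of a polynomial of degree at most $N-1$ with values $r_i$ at $x_i$. Then $R_S$ is linear and continuous in $S$, and
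$$\Phi_SR_S=I,\qquad \|(R_Sr)\cdot\phi\|\le C_0|r|\quad(S\in\mathcal K). \tag{2}$$
The constant $C_0$ does not depend on $D$.

## 4 Training Processes

### 4.1 Descent Processes

**Definition 4.1.** A *descent process* on $\mathcal K$ is a continuous map $(t,S)\mapsto f_t^S$ from $[0,\infty]\times\mathcal K$ to $C(\Omega)$ such that, for every $S\in\mathcal K$:

- (a) $f_0^S=f_0$ does not depend on $S$, and $L_S(f_0)>0$;
- (b) $L_S(f_t^S)$ is non-increasing in $t$;
- (c) $L_S(f_\infty^S)=0$.

An NN with given $\theta_0$ and $\eta$ *$\varepsilon$-realizes* the process if $\|g(\theta(t),\cdot)-f_t^S\|\le\varepsilon$ for every $S\in\mathcal K$, every trajectory for $S$, and every $t$.

The inequality in (a) excludes datasets that are already fitted, on which GF does not move. We assume no differential equation. In particular, the curves of different datasets may meet and separate again.

**Examples.**

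- **(a) Interpolation methods.** Let $S\mapsto f_\infty^S$ be any continuous choice of interpolants, and let $f_0$ be a constant larger than all labels. Take $f_t^S=e^{-t}f_0+(1-e^{-t})f_\infty^S$.
- **(b) Learning curves.** Let $\Omega=[0,1]^d$, with all datasets labelled by a continuous target $f^*$. Take continuous $a,b:[0,\infty]\to[0,\infty)$ with $a(0)=b(0)=1$, where $a$ is non-increasing and $a(\infty)=0$. Put
$$f_t^S=f^*+a(t)\chi_S+b(t)(1-\chi_S),\qquad \chi_S(x)=\big(1-\min_i|x-x_i|/\kappa\big)_+.$$
The root mean square training error is $a(t)$. The $L^2$ test error tends uniformly to $b(t)$ as $\kappa\to0$, and $b$ may rise and fall arbitrarily.
- **(c) Frequency order.** Fix equispaced inputs in an interval and let $1\le|y|\le2$. Expand $y=\sum_j\hat y_je_j$ in real Fourier modes that are orthogonal on the inputs. Take $f_t^S=\sum_j(1-a_j(t,y))\hat y_je_j$, where each $a_j$ is continuous and falls monotonically from $1$ to $0$ in $t$. The modes can be learned in any order, and the order can depend on the labels.

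### 4.2 Regular Systems

We reach NNs through more flexible dynamics. A *system* is a triple $(F,A,u_0)$. Here $F:\mathbb R^M\times\Omega\to\mathbb R$ is a model with $F$ and $\nabla_uF$ continuous, and $A$ is a continuous field of $M\times M$ matrices. None of the three depends on the dataset. Let $r_S(u)$ be the residual of $F(u,\cdot)$ and $J_S(u)$ its Jacobian. The flow and the Gram matrix of the system are
$$\dot u=-A(u)J_S(u)^{\mathsf T}r_S(u),\quad u(0)=u_0,\qquad\qquad \Gamma_S=J_SAJ_S^{\mathsf T}. \tag{3}$$
The system is *Euclidean* if $A=I$. We define $\varepsilon$-realization by a system as we did for an NN.

**Definition 4.2.** A system is *regular* on $\mathcal K$ if the following holds for each $S\in\mathcal K$. Problem (3) has a unique solution $u^S$, which exists for all $t\ge0$ and converges. At its limit, $r_S=0$ and $e^{\mathsf T}\Gamma_Se>0$ for all $e\ne0$.

**Definition 4.3.** A *$\delta$-solution* for $S$ is a pair $(u,r)$ of absolutely continuous curves on a finite interval $[0,T]$ such that $|u(0)-u_0|\le\delta$, $|u|\le1/\delta$, $|r-r_S(u)|\le\delta$, and almost everywhere
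$$|\dot u+A(u)J_S(u)^{\mathsf T}r|\le\delta|r|,\qquad r\cdot\dot r\le-r^{\mathsf T}\Gamma_S(u)r+\delta|r|^2.$$

The next lemma allows us to perturb a regular system without losing control at large times.

**Lemma 4.1.** *Let a system be regular on $\mathcal K$, and let $\varepsilon>0$. For all sufficiently small $\delta$, every $\delta$-solution for every $S\in\mathcal K$ satisfies, on its whole interval,*
$$\|F(u(t),\cdot)-F(u^S(t),\cdot)\|\le\varepsilon,\qquad |u(t)|\le\frac1{2\delta},\qquad |r(t)|\le\delta^{-1}e^{-\delta t}.$$

All proofs are in the Appendix.

## 5 Recording Mechanism and Obstructions

### 5.1 Recording Mechanism

Trajectories that occupy different points of parameter space can be steered independently. The difficulty is that they all overlap at the initial point. Moreover, multiplying the gradient by a positive scalar only changes the speed along a trajectory, so the parameters can record only the *direction* of the gradient. We therefore record this direction at several nearby points and recover the labels by triangulation.

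Put $k=2p-1$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^p$, any $p$ of which are linearly independent. Choose a smooth $\chi\ge0$ supported in $[0,1]$ with integral $1$. The *recorder* has coefficients $c$, a clock $z$, observations $o_0,\dots,o_k$ and probes $q_1,\dots,q_k$, all in $\mathbb R^p$. With $s=|z|$, its equations are
$$\begin{aligned}
\dot z&=\nabla\ell_S(c), & \dot o_j&=\chi(s-2j)\,\nabla\ell_S(c),\\
\dot c&=\textstyle\sum_j\dot q_j, & \dot q_j&=-\kappa_1\,\chi(s-2j+1)\,v_jv_j^{\mathsf T}\nabla\ell_S(c).
\end{aligned}\tag{4}$$
Initially $c=c_0$ and the other variables vanish. We call $m=(o_0,\dots,o_k,q_1,\dots,q_k)$ the *record*.

**Lemma 5.1 (Recording Mechanism).** *Suppose every $S\in\mathcal K$ has at least two samples and $\ell_S(c_0)>0$. Given $\kappa>0$, there is $\kappa_1>0$ for which the following hold.*

- *(a) For all $S\in\mathcal K$ and $t>0$,*
$$|c-c_0|\le\kappa,\qquad |\nabla\ell_S(c)-\nabla\ell_S(c_0)|\le\tfrac14|\nabla\ell_S(c_0)|,\qquad \dot s\ge\tfrac13|\nabla\ell_S(c_0)|.$$
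- *(b) Once $s\ge2k+1$, the variables $c$ and $m$ have constant values $c^1(S)$ and $m(S)$. Both are continuous in $S$, and $S\mapsto m(S)$ is injective.*

### 5.2 Two Obstructions

With one sample there is nothing to triangulate, and trajectories overlap along whole arcs.

**Lemma 5.2.** *For any NN, suppose $g(\theta_0,x)<y<y'$. If $\theta$ is a trajectory for $\{(x,y')\}$, then $\theta\circ\omega$ is a trajectory for $\{(x,y)\}$ for some increasing function $\omega$.*

The second obstruction concerns depth. Write $\bar x=(x,1)$, and let $\lambda_S\in[0,1]$ be the least eigenvalue of the Gram matrix of the vectors $\bar x_i/|\bar x_i|$. It is positive exactly when the inputs are affinely independent.

**Lemma 5.3.** *Let $\sigma$ be admissible, non-negative and non-decreasing. Let $H\le2$ and $\lambda_S>0$. If all residuals are non-negative on $[t_1,t_2]$, then for every $i$,*
$$\big|r_i(t_2)^2-r_i(t_1)^2\big|\le\lambda_S^{-1/2}\big(|r(t_1)|^2-|r(t_2)|^2\big). \tag{5}$$
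*If $H=1$ and $\bar x_i\cdot\bar x_j\ge0$ for all $i,j$, then (5) holds with constant $1$ for any number of samples.*

Thus a change in the loss of one sample requires a comparable drop in the total loss. The constant is independent of the width and the initialization.

## 6 Realization Recipe

In Sections 6.1 and 6.2, $f_t^S$ is a descent process on $\mathcal K$, and every dataset has at least two samples.

### 6.1 Realization Recipe (Part A)

Part A realizes the process by a polynomial model with extra memory variables. We first replace the given curves by smooth curves of strict descent.

**Lemma 6.1.** *Let $\varepsilon,T>0$. There are a degree $D\ge2N-1$, a vector $c_0$ with $\ell_S(c_0)>0$ on $\mathcal K$, and $\kappa>0$ with the following property. For every continuous $c^1:\mathcal K\to\mathbb R^p$ with $|c^1-c_0|\le\kappa$, there is $c^*:[0,T]\times\mathcal K\to\mathbb R^p$, continuous together with all its $t$-derivatives, such that*
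$$c^*(0,S)=c^1(S),\qquad \|c^*(t,S)\cdot\phi-f_t^S\|\le\varepsilon,\qquad \ell_S(c^*)>0,\qquad \partial_t\ell_S(c^*)<0.$$

The construction has four steps.

**(a)** Choose $T>0$ with $\|f_t^S-f_\infty^S\|\le\varepsilon$ for all $t\ge T$ and $S\in\mathcal K$. Take $D,c_0,\kappa$ from Lemma 6.1, then $c^1(S)$ and $m(S)$ from Lemma 5.1, and then the corresponding $c^*$.

**(b)** Choose $0<a<T/3$ with $\|f_t^S-f_{t'}^S\|\le\varepsilon$ whenever $|t-t'|\le4a$. Choose smooth monotone functions $\alpha,\beta,\omega$ such that:

- $\alpha(s)=0$ for $s\le2k+2$, and $\alpha(s)=1$ for $s\ge2k+3$;
- $\beta(\tau)=1$ for $\tau\le a$, and $\beta(\tau)=0$ for $\tau\ge2a$;
- $\omega(\tau)=0$ for $\tau\le2a$, $\omega(\tau)=T$ for $\tau\ge T$, and $|\omega(\tau)-\tau|\le3a$ on $[0,T]$.

**(c)** For $\tau\in\mathbb R$ and $S\in\mathcal K$, put $V=\partial_tc^*(\omega(\tau),S)$ and $Z=\nabla\ell_S(c^*(\omega(\tau),S))$. Then $V\cdot Z<0$. Define
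$$P(\tau,m(S))=\omega'(\tau)\frac{VV^{\mathsf T}}{-V\cdot Z}+(\tau-T)_+R_SR_S^{\mathsf T},\qquad w(\tau,m(S))=\frac Z{|Z|^2}. \tag{6}$$
Since $m$ is a continuous injection of a compact space, these are well-defined continuous functions on the closed set $\mathbb R\times m(\mathcal K)$. Extend them to all $(\tau,m)$ by Tietze's theorem. Then project $P$ onto the cone of symmetric positive semidefinite matrices, which leaves (6) unchanged.

**(d)** Take the state $u=(c,z,m,\tau)$, the initial point $(c_0,0,0,0)$ and the model $F(u,x)=c\cdot\phi(x)$. Multiply the right sides of the equations for $o_j$ and $q_j$ in (4) by a large constant $\Lambda$, and set
$$\begin{aligned}
\dot z&=\Lambda\beta(\tau)\nabla\ell_S(c),\\
\dot\tau&=\alpha(s)\,w(\tau,m)\cdot\nabla\ell_S(c),\\
\dot c&=\textstyle\sum_j\dot q_j-\alpha(s)P(\tau,m)\nabla\ell_S(c).
\end{aligned}\tag{7}$$

Every right side is a data-independent matrix times $\nabla\ell_S(c)$, so this is a system of the form (3). Only the block column of $A$ belonging to $c$ is nonzero, and its top block is symmetric positive semidefinite.

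**Proposition 6.1.** *For large $\Lambda$, this system is regular on $\mathcal K$ and $(3+2C_0\sqrt N)\varepsilon$-realizes the process.*

### 6.2 Realization Recipe (Part B)

Part B first removes the matrix $A$. The loss does not depend on the memory variables, so the remaining columns of $A$ can be chosen freely. We choose them to make $A$ the inverse of a Riemannian metric, and then embed that metric.

**Proposition 6.2.** *The predictor trajectories of the system in Proposition 6.1 are uniform limits, on $[0,\infty]\times\mathcal K\times\Omega$, of those of regular Euclidean systems whose models are smooth on $\mathbb R^E\times\mathbb R^d$ for some $E$.*

Next we place such a model in an NN. Each of three hidden layers has a role.

- **(a)** The first layer shrinks the input, so that its output is nearly constant.
- **(b)** In the second layer, $E$ *register* neurons hold the parameters of the model. By (a), a gradient update changes a register by nearly the same amount at every input. Large outgoing weights make the registers move much faster than all other parameters.
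- **(c)** The third layer evaluates the model.

**Proposition 6.3.** *Let $\sigma$ be admissible, $H\ge3$ and $\varepsilon>0$. Consider a regular Euclidean system with a smooth model $F$ and solutions $v^S$. There are an NN with $H$ hidden layers, a rate $\eta$ and a nonempty open set of initializations from which every trajectory satisfies*
$$\|g(\theta(t),\cdot)-F(v^S(t),\cdot)\|\le\varepsilon\qquad(t\ge0,\ S\in\mathcal K).$$
*These trajectories converge to points of zero loss, exponentially fast and uniformly in $S$.*

### 6.3 Main Theorems

**Theorem 6.1.** *Let $\sigma$ be admissible and $H\ge3$. Let $\mathcal K$ be a compact set of datasets, each with at least two samples. For every descent process on $\mathcal K$ and every $\varepsilon>0$, there are an NN with $H$ hidden layers, a rate $\eta>0$ and a nonempty open set $\Theta$ of initializations with the following property. For every $\theta_0\in\Theta$ and $S\in\mathcal K$, every trajectory of (1) satisfies*
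$$\sup_{t\ge0}\ \sup_{x\in\Omega}\ \big|g(\theta(t),x)-f_t^S(x)\big|\le\varepsilon.$$
*Moreover, $\theta(t)$ converges to a point of zero loss, exponentially fast and uniformly in $S$.*

On a finite interval this gives an exact description of what GF can approximate.

**Theorem 6.2.** *Let $\sigma,H,\mathcal K$ be as above. Let $(t,S)\mapsto f_t^S\in C(\Omega)$ be continuous on $[0,T]\times\mathcal K$, with a common initial function that interpolates no dataset in $\mathcal K$. The following are equivalent.*

- *(a) For every $\varepsilon>0$, some NN with $H$ hidden layers $\varepsilon$-realizes the family on $[0,T]$.*
- *(b) For every $S\in\mathcal K$, the loss $L_S(f_t^S)$ is non-increasing in $t$.*

Neither threshold in Theorem 6.1 can be lowered.

**Theorem 6.3.** *Suppose $\Omega$ has at least two points.*

- *(a) Let $\sigma$ be admissible, non-negative and non-decreasing, for example Sigmoid, Softplus or ReLU. For every two-sample dataset $S$, there is a descent process on $\{S\}$ that no NN with $H\le2$ can $\varepsilon$-realize with $\varepsilon<\sqrt{\lambda_S}/7$.*
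- *(b) There is a descent process on a pair of one-sample datasets that no NN of any depth can $\varepsilon$-realize with $\varepsilon<1/2$.*

Zhang et al. (2023) realize their Two-point Overlapping Mechanism rigorously for constructed activations and numerically for Sigmoid. They also suggest describing training by a set of functions. The next result addresses both points. Write $\mathcal M_S$ for the set of parameters with zero loss on $S$.

**Corollary 6.1.** *Let $\Omega$ be infinite, let $\sigma\in C^2$ be non-polynomial, and let $H\ge3$ and $k\ge2$. There are an NN and a nonempty open set $\Theta$ such that, for each $\theta_0\in\Theta$, some datasets $S_1,\dots,S_k$ have pairwise distinct GF limits*
$$\theta_1^*,\dots,\theta_k^*\in\mathcal M_{S_1}\cap\dots\cap\mathcal M_{S_k}.$$
*Hence, given any $k-1$ data-independent functions, some $\theta_i^*$ is the unique minimizer on $\mathcal M_{S_i}$ of none of them.*

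## 7 Conclusions and Discussion

### 7.1 Generalization to Classification Losses

The recipe is not tied to the square loss. Let the labels be $\pm1$ and let $L_S(f)=\sum_i\psi(y_if(x_i))$, where $\psi$ is smooth, $\psi>0$ and $\psi'<0$. This includes the logistic and exponential losses. GF is then (1) with $r_i=y_i\psi'(y_ig(\theta,x_i))$.

**Theorem 7.1.** *For these losses, the equivalence in Theorem 6.2 holds for every admissible $\sigma$, every $H\ge3$, every compact set of nonempty datasets and every common initial function.*

One sample is allowed here, because the direction of the gradient already reveals a binary label.

### 7.2 Conclusion

Under the hypotheses of Theorem 6.2, consider a property of predictor trajectories that is preserved under uniform limits. If it holds for three-hidden-layer NNs at all widths and initializations, then it holds for every continuous loss-decreasing family. An informative law of this kind must therefore use an assumption on the initialization or on the size of the network. With fewer layers this is no longer so, as inequality (5) shows.

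Our initializations are constructed and contain large weights, and we give no bound on the width. The results therefore do not describe a typical random initialization. Two cases with two hidden layers also remain open: activations that change sign, such as tanh, and datasets with at least $d+2$ inputs in general position.

## A Appendix

### Proof of Lemma 4.1

Let $\delta_j\to0$ and $S_j\to S$ in $\mathcal K$, and let $(u_j,r_j)$ be a $\delta_j$-solution for $S_j$ on $[0,T_j]$. We claim that
$$\sup_{[0,T_j]}|u_j-u^S|\to0,\qquad |r_j(t)|\le Ce^{-\lambda t}\ \text{ for large }j, \tag{8}$$
with $C,\lambda>0$ independent of $j$.

*Bounded times.* Fix $t_1<\infty$. Stop $u_j$ at $\min(T_j,t_1)$, or earlier if $|u_j-u^S|$ reaches $1$. The stopped curves are uniformly Lipschitz. Up to their stopping times they solve (3) for $S$ with an error that tends uniformly to zero. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges to a solution up to the limiting stopping time. By uniqueness this solution is $u^S$. Hence $\sup_{t\le\min(T_j,t_1)}|u_j-u^S|\to0$, and the $r_j$ are uniformly bounded on these intervals.

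*Large times.* Let $u_\infty=\lim_t u^S(t)$. By regularity there are $\rho_0,\lambda,C_1>0$ such that, for large $j$,
$$r_j\cdot\dot r_j\le-\lambda|r_j|^2\quad\text{and}\quad|\dot u_j|\le C_1|r_j|\qquad\text{while }|u_j-u_\infty|\le2\rho_0.$$
Given $\rho\le\rho_0$, choose $t_1$ so that $|u^S(t)-u_\infty|\le\rho/2$ for $t\ge t_1$ and $|r_S(u^S(t_1))|\le\lambda\rho/(4C_1)$. For large $j$ with $T_j>t_1$, the first step gives $|u_j(t_1)-u_\infty|\le\rho$ and $|r_j(t_1)|\le\lambda\rho/(2C_1)$.

While $|u_j-u_\infty|\le2\rho$, the residual decays at rate $\lambda$, so $u_j$ travels at most $\rho/2$ after $t_1$. It therefore never leaves that ball, and it stays within $2\rho$ of $u^S$. Since $\rho$ is arbitrary, (8) follows.

*Conclusion.* Suppose the lemma fails. By compactness there are counterexamples $(u_j,r_j)$ as above. Apply (8) to them, and also to the exact solutions $u^{S_j}$ stopped at $T_j$ or on reaching norm $1/\delta_j$. Since $u^S$ is bounded, the second kind of stop does not occur for large $j$. Thus $u_j$ and $u^{S_j}$ are both uniformly close to $u^S$ on $[0,T_j]$. As $F$ is uniformly continuous on compact sets, all three conclusions hold for large $j$, a contradiction. ∎

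### Proof of Lemma 5.1

Write $Z_0=\nabla\ell_S(c_0)$. Since $\Phi_S$ has full row rank, $|Z_0|$ is bounded below on $\mathcal K$.

A nonzero vector is orthogonal to at most $p-1$ of the $v_j$. By compactness, there is $\gamma\in(0,\frac12]$ such that every unit vector $e$ satisfies $|v_j\cdot e|\ge\gamma$ for at least $p$ indices. Shrink $\kappa$ so that
$$|c-c_0|\le\kappa\quad\Longrightarrow\quad|\nabla\ell_S(c)-Z_0|\le\tfrac\gamma2|Z_0|\qquad(S\in\mathcal K), \tag{9}$$
and put $\kappa_1=\kappa/(5k)$.

**(a)** While $|c-c_0|\le\kappa$, both $\dot z$ and $z/t$ lie in the ball of radius $|Z_0|/4$ about $Z_0$. Two vectors in this ball have inner product at least $\frac7{16}|Z_0|^2$ and norms at most $\frac54|Z_0|$. Hence $\dot s\ge|Z_0|/3$, and
$$|\dot q_j|\le4\kappa_1\,\chi(s-2j+1)\,\dot s.$$
So $c$ travels at most $4k\kappa_1<\kappa$, and these estimates hold for all time.

**(b)** All the factors $\chi$ vanish once $s\ge2k+1$, and this happens by a time that is uniform on $\mathcal K$. The equations are locally Lipschitz, so $c^1(S)$ and $m(S)$ are continuous.

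Now let $o_j,q_j$ denote final values, and put $c_j=c_0+q_1+\dots+q_j$. While $s\in[2j,2j+1]$ we have $c=c_j$. Therefore $o_j$ is a positive multiple of $\nabla\ell_S(c_j)$. By (9), for at least $p$ indices $j$ the quantity $v_j\cdot\nabla\ell_S(c)$ never vanishes. For these indices $q_j$ is a nonzero multiple of $v_j$. Hence the points $c_0,\dots,c_k$ affinely span $\mathbb R^p$.

Suppose $m(S)=m(S')$. The two datasets then have the same points $c_j$, and there are $\mu_j>0$ with
$$\sum_{(x,y)\in S}\big(c_j\cdot\phi(x)-y\big)\phi(x)=\mu_j\sum_{(x,y')\in S'}\big(c_j\cdot\phi(x)-y'\big)\phi(x),\qquad0\le j\le k.$$
At most $2N$ inputs occur, so their feature vectors are linearly independent. If an input $x$ belonged to only one dataset, $c_j\cdot\phi(x)$ would equal its label for every $j$. This is impossible, since $\phi(x)\ne0$ and the $c_j$ affinely span. So the inputs agree, and
$$\Phi_Sc_j-y=\mu_j(\Phi_Sc_j-y').$$
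If $y\ne y'$, then $\mu_j\neq1$, and every $\Phi_Sc_j$ lies on the line through $y$ and $y'$. But these points affinely span $\mathbb R^n$, and $n\ge2$. Therefore $S=S'$. ∎

### Proof of Lemma 5.2

The function $h(t)=g(\theta(t),x)$ is locally Lipschitz. Solve
$$\dot\omega=\frac{y-h(\omega)}{y'-h(\omega)},\qquad\omega(0)=0.$$
The first point at which $h=y$, if there is one, is an equilibrium, so $\omega$ never reaches it. Hence $0<\dot\omega<1$, and $\omega$ exists for all time. Substitution in (1) shows that $\theta\circ\omega$ is a trajectory for the label $y$. ∎

### Proof of Lemma 5.3

Put $J_i=\nabla_\theta g(\theta,x_i)$ and $Y=\sum_ir_iJ_i$. We show, one block of coordinates at a time, that
$$|Y|^2\ge\lambda_S\sum_ir_i^2|J_i|^2. \tag{10}$$

On the weights and bias of a first-layer neuron, $J_i$ is a scalar multiple of $\bar x_i$. For this block, (10) follows from the definition of $\lambda_S$.

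Each remaining coordinate of $J_i$ has a sign that does not depend on $i$. Output coordinates are non-negative. Coordinates of the $j$th neuron of a second hidden layer have the sign of $a_j$, because $\sigma,\sigma'\ge0$. Since $r_i\ge0$, all cross terms are non-negative, and (10) holds for these coordinates with constant $1$.

It follows that, almost everywhere,
$$\Big|\frac d{dt}r_i^2\Big|=2\eta\,|r_iJ_i\cdot Y|\le2\eta\lambda_S^{-1/2}|Y|^2=-\lambda_S^{-1/2}\frac d{dt}|r|^2.$$
Integration gives (5).

If $H=1$, the block of neuron $j$ is a non-negative multiple of $a_j\bar x_i$. When all $\bar x_i\cdot\bar x_{i'}\ge0$, its cross terms are also non-negative, so (10) holds with constant $1$. ∎

### Proof of Lemma 6.1

Let $r(t,S)$ be the residual of $f_t^S$. Choose $\varepsilon'>0$, and put $\Delta=3\sqrt N\varepsilon'$, so that
$$3\varepsilon'+11C_0\Delta\le\varepsilon,\qquad |r(0,S)|\ge3\Delta\quad(S\in\mathcal K).$$

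*Polynomial approximation.* The functions $f_t^S$ form a compact subset of $C(\Omega)$. A finite net of polynomials and a partition of unity give a continuous map $\Pi$ from this set to $\mathbb R^p$, for some $D\ge2N-1$, with $\|\Pi(f)\cdot\phi-f\|\le\varepsilon'$. Put $c_0=\Pi(f_0)$ and $\kappa=\varepsilon'/\sup_\Omega|\phi|$. Then $\ell_S(c_0)>0$.

Let $\bar c(t,S)$ be $c^1(S)-c_0$ plus a Bernstein polynomial of $t\mapsto\Pi(f_t^S)$ on $[0,T]$. For a large degree, which can be chosen uniformly in $S$,
$$\bar c(0,S)=c^1(S),\qquad\|\bar c\cdot\phi-f_t^S\|\le3\varepsilon'.$$
The residual $\bar r=\Phi_S\bar c-y$ then satisfies $|\bar r-r|\le\Delta$. We correct its length and its direction separately.

*Length.* Let $b(t,S)$ be a Bernstein polynomial of $|r(t,S)|$, of degree independent of $S$, with error at most $\Delta$. It is non-negative and non-increasing, and $b(0)=|r(0)|$. Put
$$\rho(t)=|\bar r(0)|\,\frac{b(t)+\Delta e^{-t}}{b(0)+\Delta}.$$
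Then $\rho>0$, $\dot\rho<0$, $\rho(0)=|\bar r(0)|$ and $\big|\rho-|r|\big|\le4\Delta$.

*Direction.* Let $\zeta$ be smooth, equal to $0$ on $[0,\Delta]$ and to $1$ on $[2\Delta,\infty)$. Solve
$$\dot e=\frac{\zeta(|\bar r|)}{|\bar r|}(I-ee^{\mathsf T})\dot{\bar r},\qquad e(0)=\frac{\bar r(0)}{|\bar r(0)|},$$
where the right side is $0$ if $\bar r=0$. This smooth equation preserves $|e|=1$.

If $|r(t)|\ge3\Delta$, monotonicity of the loss gives $|\bar r|\ge2\Delta$ on $[0,t]$. On that interval $e=\bar r/|\bar r|$ by uniqueness, so $|\rho e-\bar r|\le5\Delta$. If $|r(t)|<3\Delta$, then $|\rho e-\bar r|\le\rho+|\bar r|\le11\Delta$.

Now set $c^*=\bar c+R_S(\rho e-\bar r)$. Its residual is $\rho e$, so $\ell_S(c^*)=\rho^2/2$ is positive and has negative derivative. The correction vanishes at $t=0$, and (2) gives the error bound. The vector $c^*$ does not depend on the order of the samples, and every step is continuous in $S$ together with its $t$-derivatives. ∎

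### Proof of Proposition 6.1

Fix $S$. We exhibit a solution in four phases.

*Recording.* While $s\le2k+2$, we have $\alpha=0$ and $\tau=0$. The system is the recorder run $\Lambda$ times faster, so it reaches $c=c^1(S)$ and $m=m(S)$.

*Starting the second clock.* From then until $\tau=2a$, formula (6) gives $P=0$ and $w\cdot\nabla\ell_S(c)=1$. So $c$ and $m$ stay fixed, and $\dot\tau=\alpha(s)$. The vector $z$ remains a positive multiple of an average of gradients that satisfy Lemma 5.1(a). As in that proof, $\dot s\ge\Lambda\beta(\tau)|\nabla\ell_S(c_0)|/3$.

Since $\tau(t)\le t$, we have $\beta=1$ for $t\le a$. For $\Lambda$ large, uniformly in $S$, the clock $s$ therefore passes $2k+3$ by time $a$. Afterwards $\alpha=1$ and $\tau=t-t_S$ for some $t_S\in[0,a]$. The variable $z$ stops when $\tau=2a$.

*Tracking.* For $2a\le\tau\le T$, take $\tau=t-t_S$ and $c=c^*(\omega(\tau),S)$. This solves (7), because $-PZ=\omega'(\tau)V$ and $w\cdot Z=1$.

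*Convergence.* Let $r_T$ be the residual of $c^*(T,S)$. For $t'=t-t_S-T\ge0$, take
$$\tau=T+\sqrt2\tanh(t'/\sqrt2),\qquad\mu=1-\tfrac12(\tau-T)^2,\qquad c=c^*(T,S)-(1-\mu)R_Sr_T.$$
The residual is $\mu r_T$, so $w\cdot\nabla\ell_S(c)=\mu=\dot\tau$. By (2),
$$-P\nabla\ell_S(c)=-(\tau-T)\mu R_Sr_T=\dot c.$$
So this solves (7). The solution converges to a point with zero residual, at which $\Gamma_S=\sqrt2\,I$.

*Uniqueness.* In the open set $\{s<2k+2\}$ the vector field is locally Lipschitz. At every other point of our solution, $s\ge2k+2$ and $m=m(S)$. Any solution through such a point keeps $m$ constant for a short time. With $m=m(S)$ fixed, the other equations are locally Lipschitz in $(c,z,\tau)$. So no solution can branch from ours, and the system is regular.

*Error.* During the first two phases, $t\le3a$ and $|c-c_0|\le\kappa$. Lemma 6.1, applied with constant $c^1$ at $t=0$, gives $\|c\cdot\phi-f_0\|\le\varepsilon$. The error is therefore at most $2\varepsilon$.

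During tracking, $|\omega(\tau)-t|\le4a$, so the error is again at most $2\varepsilon$.

In the last phase, $t\ge T$ and $\|c^*(T,S)\cdot\phi-f_\infty^S\|\le2\varepsilon$. Hence $|r_T|\le2\sqrt N\varepsilon$, and by (2) the error is at most $(3+2C_0\sqrt N)\varepsilon$. ∎

### Proof of Proposition 6.2

Given an accuracy, take $\delta$ from Lemma 4.1, with $1/\delta>|u_0|$. Write the nonzero block column of $A$ as $\binom{A_1}{A_2}$, with $A_1$ symmetric positive semidefinite.

Mollify both blocks and add a small multiple of $I$ to the first. This gives smooth fields $B_1\succ0$ and $B_2$ that are as close as we wish to $A_1$ and $A_2$ on $\{|u|\le1/\delta\}$. Put
$$Q=\begin{pmatrix}B_1&B_2^{\mathsf T}\\B_2&B_2B_1^{-1}B_2^{\mathsf T}+I\end{pmatrix}.$$
The Schur complement of $B_1$ is $I$, so $Q\succ0$.

Since $J_S=(\Phi_S,0)$, only the first block column of $Q$ enters (3). For a fine enough approximation, solutions of $(F,Q,u_0)$, paired with their residuals, are $\delta$-solutions of the original system while $|u|\le1/\delta$. By Lemma 4.1 they remain in $\{|u|\le1/(2\delta)\}$, have the required accuracy, and have exponentially decaying residuals. They thus have finite length and converge. Their Gram matrix $\Phi_SB_1\Phi_S^{\mathsf T}$ is positive definite, so $(F,Q,u_0)$ is regular.

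Regard the ball $\{|u|<1/\delta\}$ as an open subset of a large torus, with a smooth metric that extends $Q^{-1}$. Nash's theorem gives a smooth embedding $e$ into some $\mathbb R^E$ with $De^{\mathsf T}De=Q^{-1}$ on this ball. Compose the normal projection from a tubular neighborhood with $e^{-1}$, and multiply by a cutoff. This gives a smooth map $\pi:\mathbb R^E\to\mathbb R^M$ such that, for $|u|\le1/(2\delta)$,
$$\pi(e(u))=u,\qquad D\pi(e(u))=Q(u)\,De(u)^{\mathsf T}.$$

Consider the Euclidean system with model $F(\pi(v),x)$ and initial point $e(u_0)$. Its vector field at $v=e(u)$ is $-De\,QJ_S^{\mathsf T}r_S$. Its solutions are therefore the images under $e$ of those of $(F,Q,u_0)$, and the predictors agree. The Gram matrices also agree, since $D\pi D\pi^{\mathsf T}=Q$. So this system is regular. ∎

### Proof of Proposition 6.3

Translate $v$ so that the initial point is $0$. Choose $b$ such that $\sigma$ is $C^1$ near $b$ and $\sigma'(b)\ne0$. Define
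$$\iota(s)=\frac{\sigma(b+s)-\sigma(b)}{\sigma'(b)},\qquad\mu=\sqrt{d\,\sigma(b)^2+1},\qquad\nu_*=\frac{(\sigma(b),\dots,\sigma(b),1)}\mu\in\mathbb R^{d+1}.$$
Then $\iota(0)=0$, $\iota'(0)=1$ and $|\nu_*|=1$.

Consider the Euclidean system with state $U\in\mathbb R^{E\times(d+1)}$, model $\hat F(U,x)=F(U\nu_*,x)$ and initial point $0$. Its solutions are $v^S(t)\nu_*^{\mathsf T}$. It has the same predictors and Gram matrices as the given system, so it is regular. Take $\delta<1$ from Lemma 4.1 for this system and accuracy $\varepsilon$.

**Step 1: the last hidden layer.** For any $\delta'>0$ there is a shallow network
$$\mathcal N(\xi_2;v,x)=a_0+\sum_ja_j\,\sigma(V_j\cdot v+W_j\cdot x+\beta_j),$$
with parameters $\xi_2=\xi_2^0$, such that
$$|\mathcal N-F|<\delta',\quad|\nabla_v\mathcal N-\nabla_vF|<\delta'\qquad\text{for }|v|\le1/\delta+1,\ \operatorname{dist}(x,\Omega)\le1. \tag{11}$$
For $\sigma\in C^1$ this is the theorem quoted in Section 3.

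For ReLU, first use Softplus. Then replace each Softplus by a fine piecewise linear interpolant on an interval whose interior contains the range of its argument. The interpolant is a constant plus a combination of ReLUs with distinct knots. At a knot, every allowed derivative lies between the two adjacent slopes. So (11) holds for every allowed gradient.

In both cases the set of allowed gradients is locally bounded and has a closed graph. By compactness, (11) persists for $\xi_2$ near $\xi_2^0$.

**Step 2: the network.** Put $d$ *carrier* neurons in each of the layers $1,\dots,H-1$. Give the first layer the preactivations $b+\gamma x$, where scalars are added coordinatewise. Give the carriers in layer $l\ge2$ the preactivations $b+(h^{l-1}-\sigma(b))/\sigma'(b)$. The carriers in layer $l$ then output $\sigma(b)+\sigma'(b)\,\iota^{\circ l}(\gamma x)$.

Let $\xi_1$ denote all weights and biases that enter carriers, and let $\xi_1^0$ be the value just described. For general $\xi_1$, define
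$$\tilde x=\frac{h^{H-1}_{\rm carriers}-\sigma(b)}{\gamma\,\sigma'(b)},\qquad\nu=\frac{(h^{H-2},1)}\mu.$$
At $\xi_1=\xi_1^0$, we have $\tilde x\to x$ and $\nu\to\nu_*$ uniformly on $\Omega$ as $\gamma\to0$. The second limit is where $H\ge3$ is used.

Add $E$ register neurons to layer $H-1$. Write the incoming weights and bias of the $i$th register as $(0,\dots,0,b)+U_i/(\Lambda\mu)$, where $U_i$ is the $i$th row of $U$ and $\Lambda\ge1$.

For neuron $j$ of layer $H$, write its weights from the registers as $\Lambda V_j/\sigma'(b)$ and its weights from the carriers as $W_j/(\gamma\sigma'(b))$. Write its bias as $\beta_j$ minus $\sigma(b)$ times the sum of these weights.

With $\xi=(\xi_1,\xi_2)$, the pair $(U,\xi)$ is an affine coordinate system on the whole parameter space, and
$$g=\mathcal N\big(\xi_2;\ \Lambda\,\iota(U\nu/\Lambda),\ \tilde x\big). \tag{12}$$
The vector $\xi$ is the image of the non-register parameters under an invertible linear map $T_\Lambda$, whose norm is bounded for $\Lambda\ge1$.

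Let $J_U$ and $J_\xi$ be the Jacobians of the residual in these coordinates. With $\eta=(\Lambda\mu)^{-2}$, equation (1) and the chain rule give
$$\dot U=-J_U^{\mathsf T}r,\qquad\dot\xi=-\eta\,T_\Lambda T_\Lambda^{\mathsf T}J_\xi^{\mathsf T}r,\qquad r\cdot\dot r\le-|J_U^{\mathsf T}r|^2. \tag{13}$$

**Step 3: the constants.** Choose, in this order, a small $\delta'$, a small $\gamma$, a small closed ball $\mathcal B$ about $\xi^0=(\xi_1^0,\xi_2^0)$, and a large $\Lambda_0$. Consider the region $|U|\le1/\delta$, $\xi\in\mathcal B$, $x\in\Omega$, $\Lambda\ge\Lambda_0$.

On this region all carrier and register preactivations are near $b$, so for ReLU only the last hidden layer can meet a kink. As $\Lambda\to\infty$, the function $\Lambda\iota(s/\Lambda)$ tends to $s$ in $C^1$ on bounded sets. By (11) and (12), we can therefore make $g$ and $\nabla_Ug$ as close as we wish to $\hat F$ and $\nabla_U\hat F$, uniformly on the region. Formula (12) also bounds $\nabla_\xi g$ there independently of $\Lambda$.

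Start from any point with $|U(0)|<\delta$ and with $\xi(0)$ in the open ball concentric with $\mathcal B$ of half its radius. These points form a nonempty open set. By (13), the pair $(U,r)$ is a $\delta$-solution for $\hat F$ as long as $|U|\le1/\delta$ and $\xi\in\mathcal B$. During that time Lemma 4.1 gives
$$|U|\le\frac1{2\delta},\qquad|r(t)|\le\delta^{-1}e^{-\delta t},\qquad\text{and hence}\qquad|\xi(t)-\xi(0)|\le C\eta\,\delta^{-2},$$
with $C$ independent of $\Lambda$ and $S$. Take $\Lambda$ so large that the last bound is less than half the radius of $\mathcal B$. The trajectory then never leaves the region.

Lemma 4.1 and the closeness of $g$ to $\hat F$ now bound the predictor error by $2\varepsilon$ for all time. Finally, $|\dot\theta|\le C'|r|$ on the region, so $\theta(t)$ converges exponentially fast, uniformly in $S$, to a point of zero loss. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

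### Proof of Theorem 6.1

Apply Propositions 6.1, 6.2 and 6.3 in turn, each with error at most $\varepsilon/3$. This is possible in Proposition 6.1 because $C_0$ and $N$ depend only on $\mathcal K$ and $\Omega$. ∎

### Proof of Theorem 6.2

The loss is non-increasing along GF, and this property passes to uniform limits. So (a) implies (b).

Conversely, assume (b), and let $r_T$ be the residual of $f_T^S$. Extend the family by
$$f_{T+t}^S=f_T^S-(1-e^{-t})\,(R_Sr_T)\cdot\phi.$$
The extension is a descent process, so Theorem 6.1 gives (a). ∎

### Proof of Theorem 6.3

**(a)** During $[0,1]$, let the residual move from $(1,2)$ to $(2,1)$ along the short arc of the circle of radius $\sqrt5$. Then let it shrink radially to $0$. Applying $R_S$ to the labels plus this residual gives a descent process.

Suppose an NN with $H\le2$ $\varepsilon$-realizes it with $\varepsilon<\sqrt{\lambda_S}/7$. Its residuals are positive on $[0,1]$, so Lemma 5.3 gives
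$$3-6\varepsilon=(2-\varepsilon)^2-(1+\varepsilon)^2\le\frac{(\sqrt5+\sqrt2\varepsilon)^2-(\sqrt5-\sqrt2\varepsilon)^2}{\sqrt{\lambda_S}}=\frac{4\sqrt{10}\,\varepsilon}{\sqrt{\lambda_S}}.$$
The left side exceeds $15/7$ and the right side is less than $13/7$, a contradiction.

**(b)** Take $x\ne x'$ in $\Omega$, and put $S=\{(x,1)\}$ and $S'=\{(x,2)\}$. Choose $\tilde f\in C(\Omega)$ with $\tilde f(x)=2$ and $\tilde f(x')=0$. Let
$$f_t^S\equiv1-e^{-t},\qquad f_t^{S'}=(1-e^{-t})\tilde f.$$
Suppose an NN $\varepsilon$-realizes this process with $\varepsilon<1/2$. Then $g(\theta_0,x)<1$, and the output at $x'$ is at most $\varepsilon$ along any trajectory for $S'$. By Lemma 5.2 the same bound holds along some trajectory for $S$. Along that trajectory the output at $x'$ is at least $1-e^{-t}-\varepsilon$, which is a contradiction for large $t$. ∎

### Proof of Corollary 6.1

Choose distinct points $x_*$, $x_1,\dots,x_k$ and $x_{jl}$ ($1\le j,l\le k$, $j\ne l$) in $\Omega$. For $y\in[-1,1]^{k(k-1)}$ put
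$$S_i(y)=\{(x_{jl},y_{jl}):j\ne l\}\cup\{(x_i,0)\}.$$
These datasets form a compact set. Using Lagrange polynomials, assign to $S_i(y)$ an interpolant, continuous in $y$, that equals $y_{ij}$ at $x_j$ for $j\ne i$ and equals $i$ at $x_*$. Apply Theorem 6.1 with $\varepsilon=1/3$ to the process of Example (a) in Section 4.1, and fix $\theta_0\in\Theta$.

Let $\theta_i^*(y)$ be the GF limit for $S_i(y)$. It is continuous in $y$, because trajectories depend continuously on the data and converge uniformly. Put $\Psi_{ij}(y)=g(\theta_i^*(y),x_j)$, so that $|\Psi_{ij}(y)-y_{ij}|\le1/3$.

The map $y\mapsto y-\Psi(y)$ sends the cube into itself. Brouwer's theorem gives a point $y$ with $\Psi(y)=0$. For this $y$, every $\theta_i^*$ interpolates all $k$ datasets. The limits are distinct, since $|g(\theta_i^*,x_*)-i|\le1/3$.

If one function $G$ had unique minimizer $\theta_i^*$ on $\mathcal M_{S_i}$ and unique minimizer $\theta_j^*$ on $\mathcal M_{S_j}$, with $i\neq j$, then $G(\theta_i^*)<G(\theta_j^*)<G(\theta_i^*)$. This is the two-point argument of Zhang et al. (2023). So each function accounts for at most one of the $k$ datasets. ∎

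### Proof of Theorem 7.1

That (a) implies (b) follows as before. For the converse, define $r_S$ by $r_i=y_i\psi'(y_iF(u,x_i))$, and let $J_S$ be the Jacobian of the outputs $(F(u,x_i))_i$. Then (3) keeps its form, and $\nabla\ell_S(c)=\Phi_S^{\mathsf T}r$. We check each step of the recipe on $[0,T]$.

*Recording.* The gradient $\nabla\ell_S$ is nonzero and locally Lipschitz, uniformly on $\mathcal K$. So the proofs of Lemma 5.1(a) and of the continuity of the record are unchanged. Each $r_i$ is nonzero and has sign $-y_i$. By linear independence of the feature vectors, $o_0$ alone determines the inputs and the labels. The record is therefore injective for every $n\ge1$.

*Strict descent.* Construct $\bar c$ as in Lemma 6.1. Let $b(t,S)$ be a Bernstein polynomial of $L_S(f_t^S)$ with error at most $\varepsilon'$, and put
$$\rho(t)=\ell_S(\bar c(0))+b(t)-b(0)-\varepsilon't/T.$$
Then $\dot\rho<0$ and $\rho-\ell_S(\bar c)=O(\varepsilon')$. For $|s|\le1$ and $\varepsilon'\le1$,
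$$\partial_s\,\ell_S(\bar c+sR_Sy)=\sum_i\psi'\big(y_i\,\bar c\cdot\phi(x_i)+s\big)$$
is bounded above by a negative constant. This constant, and the one in $O(\varepsilon')$, depend only on $\psi$ and the given family.

For small $\varepsilon'$, the equation $\ell_S(\bar c+sR_Sy)=\rho$ therefore has a unique solution $s=O(\varepsilon')$. It vanishes at $t=0$. By the implicit function theorem, it is continuous in $(t,S)$ together with its $t$-derivatives. So $c^*=\bar c+sR_Sy$ satisfies Lemma 6.1.

*Tracking.* Use (6) without its term $(\tau-T)_+R_SR_S^{\mathsf T}$. Since $\tau\le t\le T$, only the first three phases of Proposition 6.1 occur. These phases and the uniqueness argument use only Lemmas 5.1 and 6.1.

*Passing to an NN.* Replace regularity by existence and uniqueness on $[0,T]$, and drop the last inequality from Definition 4.3. The bounded-time part of the proof of Lemma 4.1 gives its first two conclusions on $[0,T]$, together with $|r|\le1/\delta$. The proofs of Propositions 6.2 and 6.3 use decay of the residual only to obtain convergence and to bound the motion of $\xi$. Convergence is not claimed here, and the bound becomes $|\xi(t)-\xi(0)|\le C\eta T/\delta$, which still tends to zero as $\Lambda\to\infty$. ∎
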